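# Lower bounds on the number of Newton systems for randomized and deterministic methods for $P_*(\kappa)$ horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods that access the matrices of a horizontal linear complementarity problem only through residuals and exact solutions of Newton systems. The scaling points, right-hand sides and all other computations are unrestricted. For large $n$ and accuracy $\varepsilon\le 1/n$, every such method, even a randomized one, needs $\Omega(n^{1/4})$ calls on some monotone problem of dimension $n$. More precisely, it needs at least the square root of the classical worst-case number of calls, up to a logarithmic factor. For deterministic methods and $\varepsilon\le n^{-3}$, we prove the bound $\Omega(\min\{n,\sqrt{(1+\kappa)n\log(1/\varepsilon)}\})$ on $P_*(\kappa)$ problems. Both bounds hold when the solution is bounded and a nearly central feasible point is given.

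## 1 Introduction

Polynomial interior-point methods (IPMs) began with Karmarkar [12], and Kojima et al. [13] extended them to $P_*(\kappa)$ linear complementarity problems. Their cost is usually measured by the number of Newton systems solved. From a well-centered feasible point with duality gap of order $n$, this number is $O((1+\kappa)\sqrt n\log(n/\varepsilon))$. Ma, Végh and Vladu [16] recently showed that the factor $(1+\kappa)\sqrt n$ may be replaced by $n^{9/8}\sqrt{1+\kappa}$.

Much effort has gone into other search directions, notably those given by kernel functions [20] and algebraic transformations [8]. Asadi, Zangiabadi and Mansouri [3] combined a kernel direction with the full-Newton step infeasible method of Roos [21] for the horizontal linear complementarity problem (HLCP). They proposed large-update versions as the next task. Lee and Yun [14] obtained one infeasible iteration bound for a whole class of directions.

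The question behind this work is how much a good choice of directions can gain. Could some rule, perhaps a randomized one, reduce the gap by a constant factor with only polylogarithmically many systems? Randomization matters here because random right-hand sides can expose the structure of a problem. They are used, for example, in the method of Lee and Sidford [15].

The closest published lower bounds that we know of constrain the iterates. Todd and Ye [23] treat long-step methods. Deza et al. [11] and Mut and Terlaky [18] treat path following on redundant Klee–Minty cubes. Allamigeon et al. [1,2] treat methods confined to a neighborhood of a central path. Bounds without such constraints are known for solving linear equations by matrix–vector products [6,10], but one Newton solve is far more powerful than one product.

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $x,s\in\mathbb R^n$ with
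$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0. \tag{P}$$
It is a $P_*(\kappa)$ problem if $Qx+Rs=0$ implies
$$(1+4\kappa)\sum_{i:\,x_is_i>0}x_is_i+\sum_{i:\,x_is_i<0}x_is_i\ge0, \tag{1}$$
and it is monotone if this holds with $\kappa=0$. An *$\varepsilon$-solution* is a pair $x,s\ge0$ with $x^Ts\le\varepsilon$ and $\|b-Qx-Rs\|\le\varepsilon$.

We answer the question negatively for methods that see $Q$ and $R$ only through Newton systems and residuals (Definition 1). Our main result, Theorem 1, states that for large $n$ and $\varepsilon\le1/n$, every randomized method of this kind needs
$$\Omega\left(\min\left\{\left(\frac n{\log n}\right)^{1/2},\ \left(\frac n{\log n}\right)^{1/4}\sqrt{\log\frac1\varepsilon}\right\}\right)$$
calls on some monotone problem. Theorem 2 states that for $\varepsilon\le n^{-3}$, deterministic methods need $\Omega(\min\{n,\sqrt{(1+\kappa)n\log(1/\varepsilon)}\})$ calls on $P_*(\kappa)$ problems. The model allows neither transposed systems nor direct inspection of matrix entries.

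The difficulty in Theorem 1 is that the answers are exact and generally depend on the whole matrix. Our problem contains a chain of sparse vectors with random signs, hidden in Gaussian noise. The complementarity condition takes absolute values, and this carries a signal along the chain almost without loss. A linear system can imitate the absolute value only where it has guessed the signs. We show that, with high probability, each call advances by at most eight links.

Chains and resisting oracles come from Nemirovsky and Yudin [19], and randomly hidden chains appear in [24]. Second moments of likelihood ratios were used for adaptive matrix queries in [22], and rotational invariance was used to remove adaptivity in [7]. Theorem 2 uses the barrier argument of [4]. We do not use any estimate from [3].

Section 2 defines the model. Section 3 constructs the random problem, and Sect. 4 collects probabilistic tools. Sections 5 and 6 analyze randomized and deterministic methods. The theorems are proved in Sect. 7, and Sect. 8 discusses their limits.

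Products, quotients, roots and absolute values of vectors are componentwise, and $e$ is the all-one vector. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The orthogonal projector onto a subspace $V$ is $P_V$. Logarithms are natural, and $0<\varepsilon\le1$.

## 2 Preliminaries

### 2.1 Search directions

The classical, kernel-based and algebraically transformed directions all solve a system
$$Q\Delta x+R\Delta s=\tilde b,\qquad s\Delta x+x\Delta s=a \tag{2}$$
with $x,s>0$. A centering step has $\tilde b=0$, and a feasibility step takes a multiple of the residual. A kernel function $\psi$ gives $a=-\sqrt{\mu xs}\,\psi'(\sqrt{xs/\mu})$.

**Definition 1** A *Newton-system method* receives $n,\kappa,\varepsilon$ and $b$, and learns about $Q,R$ only through *calls*. In a call it does one of the following:

- It chooses any $x,s>0$ and any $a,\tilde b$, and receives the exact solution of (2).
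- It chooses any $x,s\in\mathbb R^n$, and receives $Qx+Rs$.

Its choices and its output are arbitrary measurable functions of the input, the earlier answers and, if the method is randomized, a random seed.

The pair $(x,s)$ in a call need not be feasible, central or related to an iterate. Line searches, subspace searches and the reuse of old directions are free.

### 2.2 The class of problems

Let $\mathcal C_n(\kappa)$ consist of the $P_*(\kappa)$-HLCPs of dimension $n$ with two properties:

- The pair $(x^0,s^0)=(e+b,e-b)$ is strictly feasible, and $\|x^0s^0-e\|\le1/4$.
- The solution is unique, and its components are at most $2$.

Thus both feasible and infeasible IPMs have a standard starting point. Since $2n$ products determine $Q$ and $R$, the classical upper bound on the number of calls for $\mathcal C_n(0)$ is
$$O\left(\min\{n,\sqrt n\log(n/\varepsilon)\}\right). \tag{3}$$

### 2.3 The absolute value form

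We use the known connection with absolute value equations [17]. For a matrix $H$, put
$$Q=\tfrac12(I-H),\qquad R=-\tfrac12(I+H),\qquad p=\tfrac12(x+s),\qquad q=\tfrac12(x-s).$$

**Lemma 1** *Suppose $H$ is strictly block lower triangular for some ordering of the coordinates.*

(i) *Problem (P) has a unique solution, given by $q^*=H|q^*|+b$ and $p^*=|q^*|$. Every $\varepsilon$-solution satisfies*
$$\|p-|q|\|\le\sqrt\varepsilon,\qquad\|q-Hp-b\|\le\varepsilon. \tag{4}$$

(ii) *Suppose there are weights $\omega_i\in[1,1+4\kappa]$ with $\sum_i\omega_i(Hz)_i^2\le\sum_i\omega_iz_i^2$ for all $z$. If also $He=0$, $\|b^2\|\le1/4$ and $|q^*|\le e$, then the problem belongs to $\mathcal C_n(\kappa)$.*

(iii) *The answer to a call can be computed from $z$ and $Hz$, where*
$$z=c+\Lambda Hz. \tag{5}$$
*The vector $c$ and the diagonal matrix $\Lambda$ depend only on the data chosen for the call.*

*Proof* We have $Qx+Rs=q-Hp$ and $xs=p^2-q^2$. Moreover, $x,s\ge0$ is equivalent to $p\ge|q|$, in which case $(p-|q|)^2\le p^2-q^2$. This gives (i), with $q^*$ found by forward substitution.

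In (ii), $Qx+Rs=0$ implies $\sum_i\omega_ix_is_i\ge0$, and (1) follows. The pair $(x^0,s^0)$ has $p=e$ and $q=b$. It is therefore feasible and positive, with $x^0s^0=e-b^2$.

For (iii), put $z=(\Delta x+\Delta s)/2$. Then (2) says that $(\Delta x-\Delta s)/2=Hz+\tilde b$ and that (5) holds with
$$\Lambda=\operatorname{diag}\left(\frac{x-s}{x+s}\right),\qquad c=\frac a{x+s}+\Lambda\tilde b.$$
A product corresponds to $\Lambda=0$ and $c=p$. □

## 3 The random problem

### 3.1 Construction

Take integers $16\le B\le L$, and set
$$d=\lceil100L\log n\rceil,\quad w=10^{10}Bd,\quad m=Bw,\quad\rho=1-\frac1B,\quad\alpha^2=\frac{120d}m=\frac{1.2\cdot10^{-8}}{B^2}. \tag{6}$$
We assume $(L+1)m\le n$. The constants have not been optimized.

Divide the coordinates of $\mathbb R^m$ into $w$ groups of size $B$. A *sparse vector* has exactly one nonzero entry in each group, equal to $\pm1/\sqrt w$. Choose sparse vectors $u_1,\dots,u_{L+1}$ independently and uniformly. With $J=I-ee^T/m$, define the unit vectors
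$$f_l=\frac{J|u_l|}{\sqrt\rho}=\frac1{\sqrt\rho}\left(|u_l|-\frac{\sqrt w}me\right).$$
For a unit vector $u$, let
$$C_u=I-(1-B^{-1/2})uu^T,\qquad\text{so that}\qquad C_u^2=I-\rho uu^T.$$
Let $G_1,\dots,G_L$ be $m\times m$ matrices of standard Gaussian entries, all independent of each other and of the $u_l$. The *links* are
$$K_l=12\sqrt m\,u_{l+1}f_l^T+C_{u_{l+1}}G_lC_{f_l},\qquad1\le l\le L. \tag{7}$$

Split the first $(L+1)m$ coordinates of $\mathbb R^n$ into $L+1$ blocks of size $m$. The only nonzero blocks of $H$ are
$$H_{l+1,l}=\frac{\rho}{12\sqrt m}K_lJ.$$
The vector $b$ equals $u_1$ in the first block and is zero elsewhere.

Let $\mathcal G$ be the event that $\|G_l\|\le3\sqrt m$ for all $l$. The bound $\Pr(\|G_l\|>2\sqrt m+t)\le e^{-t^2/2}$ from [9] gives $\Pr(\mathcal G)\ge1-Le^{-m/2}\ge1/2$.

**Lemma 2** *On $\mathcal G$, the problem belongs to $\mathcal C_n(0)$.*

*Proof* Write $u=u_{l+1}$ and $f=f_l$. For unit vectors $y,z$,
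$$\frac{y^TK_lz}{12\sqrt m}\le|u^Ty||f^Tz|+\|C_uy\|\|C_fz\|\le1+\frac1B.$$
The last step uses Cauchy–Schwarz with $(u^Ty)^2+\|C_uy\|^2\le1+1/B$ and the same bound for $f,z$. Hence $\|H\|\le1$, and every block of $q^*$ has norm at most $1$. Also $He=0$ and $\|b^2\|=1/\sqrt w$. Lemma 1(ii) applies. □

### 3.2 What an approximate solution reveals

**Lemma 3** *Suppose $\mathcal G$ holds and $16L\sqrt\varepsilon\le e^{-4L/B}$. Then block $L$ of every $\varepsilon$-solution satisfies $f_L^TJp_L>\frac12\|Jp_L\|$.*

*Proof* Put $\sigma=B^{-1/2}\le1/4$. We show by induction that
$$q_l^*=\gamma_lu_l+y_l,\qquad y_l\perp u_l,\qquad\|y_l\|\le\sigma\gamma_l,\qquad\gamma_l\ge e^{-4(l-1)/B}.$$
This is true for $l=1$. If it holds for $l$, then $|u_l|^T|q_l^*|\ge\gamma_l$ and $e^T|q_l^*|\le2\gamma_l\sqrt w$. Thus $z=J|q_l^*|$ satisfies
$$f_l^Tz\ge(1-2\sigma^2)\gamma_l. \tag{8}$$
Since $\|z-\gamma_l\sqrt\rho f_l\|\le\sigma\gamma_l$, we also have $\|C_{f_l}z\|\le2\sigma\gamma_l$. Consequently
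$$q_{l+1}^*=\rho\left((f_l^Tz)u_{l+1}+C_{u_{l+1}}g\right)\qquad\text{with }\|g\|\le\sigma\gamma_l/2.$$
It follows that
$$\gamma_{l+1}\ge\rho\left(1-\tfrac52\sigma^2\right)\gamma_l\ge e^{-4/B}\gamma_l,\qquad\|y_{l+1}\|\le\tfrac12\rho\sigma\gamma_l\le\sigma\gamma_{l+1}.$$
This completes the induction.

By (4) and $\|H\|\le1$, the error in an $\varepsilon$-solution grows by at most $\varepsilon+\sqrt\varepsilon$ per block. Hence $\|p_L-|q_L^*|\|\le2L\sqrt\varepsilon\le\gamma_L/8$. Using (8), we obtain $f_L^TJp_L\ge\frac34\gamma_L$, while $\|Jp_L\|\le\frac{11}8\gamma_L$. □

## 4 Some useful tools

We use a standard fact about Gaussian matrices. If each input vector is chosen from earlier products and independent data, the conditional law of the next product is the same as if the inputs had been fixed in advance.

**Lemma 4** *Let $y$ be Gaussian with any mean and covariance $\Sigma\preceq I$. If $\phi\ge0$ and $\operatorname{tr}\Sigma\ge\phi-1$, then $\Pr(\|y\|^2<\phi/4)\le2e^{-\phi/5}$.*

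*Proof* We have $\mathbb E e^{-\|y\|^2/2}\le\det(I+\Sigma)^{-1/2}\le2^{-(\phi-1)/2}$. Apply Markov's inequality. □

**Lemma 5** *Let $f$ be distributed as $f_l$, and let $M$ be a fixed matrix with $\|M\|\le1$. Then*
$$\Pr\left(\|Mf\|^2>\frac{3(\|M\|_F^2+d)}m\right)\le e^{-d/(4B)}.$$

*Proof* The vector $f$ has mean zero and covariance at most $I/(\rho m)$. So $X=\|Mf\|$ has mean at most $\|M\|_F/\sqrt{\rho m}$.

The variable $X$ is a function of $w$ independent positions. Let $X_i$ be its minimum over the position in group $i$. By [5, Theorem 6.7], if $\sum_i(X-X_i)^2\le\nu$ always holds, then $\Pr(X>\mathbb EX+t)\le e^{-t^2/(2\nu)}$.

At the given $f$, write $X=y^Tf$, where $y$ is the image of a unit vector under $M^T$. Let $y_{(i)}$ be its part in group $i$. Then $X-X_i\le\|y_{(i)}\|\sqrt{2/(\rho w)}$, so we may take $\nu=2/(\rho w)$. The choice $t=\sqrt{d/(\rho m)}$ proves the lemma. □

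For a sparse vector $u$, let $\nu_u$ be the law of an $m\times L$ matrix with independent columns, where

- the first column has law $N(12\alpha\sqrt m\,u,\ (1-\rho\alpha^2)C_u^2)$;
- every other column has law $N(0,C_u^2)$.

Let $D_u$ be the density of $\nu_u$ relative to the standard Gaussian law. Let $\bar D_u$ be the average of $D_u$ over all $2^w$ sign changes of $u$. This averaging hides almost all information about the support.

**Lemma 6** *Under the standard Gaussian law,*
$$\mathbb ED_u^2\le e^{20000d},\qquad\mathbb E\bar D_u^2\le4e^{d/(16B)}.$$

*Proof* Take unit vectors $u,u'$ and put $t=u^Tu'$. For $\mu\ge0$ and $0<\tau\le1$, let $\varphi_u$ be the Lebesgue density of $N(\mu u,\tau C_u^2)$, and let $\varphi$ be the standard Gaussian density. Completing the square gives
$$\int\frac{\varphi_u\varphi_{u'}}\varphi=\frac B{\tau^m\sqrt{\det A}}\exp\left(\frac12h^TA^{-1}h-\frac{\mu^2B}\tau\right),$$
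where
$$A=\frac{(2-\tau)I+\rho B(uu^T+u'u'^T)}\tau,\qquad h=\frac{\mu B}\tau(u+u').$$
The matrix $A$ has $m-2$ eigenvalues equal to $(2-\tau)/\tau$. The other two, associated with $u\pm u'$, are at least $B(1\pm\rho t)/\tau$. The exponent is therefore at most $\mu^2t/(\tau(1+\rho t))\le\mu^2t/\tau$, and
$$\int\frac{\varphi_u\varphi_{u'}}\varphi\le(2-\tau)\,(\tau(2-\tau))^{-m/2}(1-\rho^2t^2)^{-1/2}e^{\mu^2t/\tau}.$$

Convexity gives $-\log(1-\rho^2t^2)\le t^2\log B$, and we have $L\log B\le d$. Multiplying over the $L$ columns yields
$$\mathbb E(D_uD_{u'})\le2\exp\left(m\alpha^4+\tfrac12dt^2+\lambda t\right),\qquad\lambda=\frac{144m\alpha^2}{1-\rho\alpha^2}\le18000d.$$
Here $m\alpha^4\le d/(100B)$. Setting $t=1$ proves the first bound.

For the second bound, $u$ and $u'$ have the same support and independent signs. Then $t$ is an average of $w$ independent signs. Hence $\mathbb Ee^{2\lambda t}\le e^{2\lambda^2/w}$ and $\mathbb Ee^{dt^2}\le(1-2d/w)^{-1/2}\le4$. Cauchy–Schwarz gives
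$$\mathbb E\bar D_u^2\le4\exp(m\alpha^4+\lambda^2/w)\le4e^{d/(16B)}.\qquad\square$$

## 5 Analysis of randomized methods

### 5.1 A measure of progress

Fix the random seed, and run the method on the random problem for at most $L$ calls. In a call (5), link $K_l$ receives the input $v_l=Jz_l$. For $l\ge2$, the inputs obey
$$v_l=Jc_l+\Gamma_lK_{l-1}v_{l-1},\qquad\Gamma_l=\frac\rho{12\sqrt m}J\Lambda_l, \tag{9}$$
where $c_l$ and $\Lambda_l$ are the blocks of $c$ and $\Lambda$. Both are chosen before the call starts.

The *record* consists of $b$ and all inputs $v_l$ and outputs $K_lv_l$ so far. It determines everything the method has seen. Let $V_l^j$ be the span of the inputs to $K_l$ in the first $j$ calls, and define
$$\beta_l^j=\|P_{V_l^j}f_l\|^2.$$
For $2\le l\le L$ and $1\le j\le L$, let $\mathcal E_{l,j}$ be the event that $\beta_{l-1}^{j-1}\le\alpha^2$ and $\beta_l^{j-1}\le\alpha^2$.

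### 5.2 Comparison with pure noise

Fix $l$ and $j$. Let $\Pr_0$ refer to the experiment in which $K_{l-1}$ and $K_l$ are replaced by $G_{l-1}$ and $G_l$. In that experiment, $u_l$ is independent of the record.

**Lemma 7** *If the event $\mathcal A$ is determined by $f_l$ and the record of the first $j-1$ calls, then*
$$\Pr(\mathcal A\cap\mathcal E_{l,j})\le4e^{d/(16B)}\sqrt{\Pr\nolimits_0(\mathcal A)}. \tag{10}$$
*If it is determined by $u_l$ and that record, then*
$$\Pr(\mathcal A\cap\mathcal E_{l,j})\le e^{10001d}\sqrt{\Pr\nolimits_0(\mathcal A)}. \tag{11}$$

*Proof* Condition on $|u_l|$, $|u_{l+1}|$, all other $u_i$, and all $G_i$ with $i\ne l-1,l$. This fixes $b$, all $f_i$, and every link except $K_{l-1}$ and $K_l$.

Let $K=12\sqrt m\,uf^T+C_uGC_f$ be either of these two links. By linearity and Gram–Schmidt, we may regard its inputs $v^1,v^2,\dots$ as orthonormal. Given $u$, its outputs are Gaussian with
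$$\mathbb E(Kv)=12\sqrt m(f^Tv)u,\qquad\operatorname{Cov}(Kv,Kv')=\left(v^Tv'-\rho(f^Tv)(f^Tv')\right)C_u^2.$$
On the other hand, if $Z$ has law $\nu_u$ and $y,y'\in\mathbb R^L$, then
$$\mathbb E(Zy)=12\sqrt m\,\alpha y_1u,\qquad\operatorname{Cov}(Zy,Zy')=\left(y^Ty'-\rho\alpha^2y_1y_1'\right)C_u^2.$$
We can therefore answer $v^i$ by $Zy^i$ without changing any conditional law, provided that the $y^i$ are orthonormal and $\alpha y_1^i=f^Tv^i$.

Such a $y^i$ exists whenever $\sum_{h\le i}(f^Tv^h)^2\le\alpha^2$. Indeed, the orthogonal complement of $y^1,\dots,y^{i-1}$ has dimension at least two, because $i\le L-1$. The projection of the first coordinate vector onto this complement has squared norm
$$1-\alpha^{-2}\sum_{h<i}(f^Tv^h)^2\ge\alpha^{-2}(f^Tv^i)^2.$$
Choose $y^i$ by a fixed measurable rule, and stop the simulation if the sum exceeds $\alpha^2$.

Apply this simulation to both links, using matrices $Z$ and $Z'$. It completes $j-1$ calls exactly on $\mathcal E_{l,j}$, and it uses the signs of $u_l$ and $u_{l+1}$ only through $Z$ and $Z'$. If these matrices are instead standard Gaussian, it reproduces the experiment $\Pr_0$ up to the same stopping time.

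The density of $(Z,Z')$ relative to the standard Gaussian law is $\bar D_{u_l}(Z)\bar D_{u_{l+1}}(Z')$. Cauchy–Schwarz and Lemma 6 give (10). For (11), condition on $u_l$ as well and replace $\bar D_{u_l}$ by $D_{u_l}$. □

### 5.3 The effect of one call

A single call passes through all the links. The next lemma shows that a large value of $\beta$ cannot travel far during that call.

**Lemma 8** *With probability at least $1-8n^{-6}$, either $\mathcal E_{l,j}$ fails or*
$$\beta_l^j\le\frac{\alpha^2}2+\frac\zeta{4B},\qquad\text{where }\zeta=\frac{\beta_{l-1}^j}{1-\rho\beta_{l-1}^j}. \tag{12}$$

*Proof* Write $u=u_l$, $f=f_l$ and $f'=f_{l-1}$. With $c_l,\Gamma_l$ taken from call $j$, put
$$E=V_l^{j-1}+\mathbb RJc_l+\Gamma_lK_{l-1}V_{l-1}^{j-1},\qquad M=(I-P_E)\Gamma_l.$$
Then $\dim E\le2L\le d$. Let $\Pi$ project onto the span of the first $d$ left singular vectors of $M$. If $\operatorname{rank}M\ge d$, rescale $M$ so that its $d$th singular value is $1$. In either case $M'=(I-\Pi)M$ has norm at most $1$. All these objects are determined by the record of the first $j-1$ calls. Set
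$$\phi=d+\|M'\|_F^2,\qquad h=M'^Tf.$$

*Step 1: the earlier calls.* By Lemma 5, the inequalities
$$\|P_Ef\|^2\le\frac{6d}m,\qquad\|\Pi f\|^2\le\frac{6d}m,\qquad\|h\|^2\le\frac{3\phi}m \tag{13}$$
hold under $\Pr_0$ except with probability $3e^{-d/(4B)}$. By (10), the probability that $\mathcal E_{l,j}$ holds and (13) fails is at most $7e^{-d/(16B)}\le7n^{-6}$.

Under $\Pr_0$, the signs of $u$ are independent of $(h,|u|)$. Hoeffding's inequality shows that
$$|h^Tu|\le\frac{\|h\|}{144\sqrt B} \tag{14}$$
fails under $\Pr_0$ with probability at most $2\exp(-w/(2\cdot144^2B))\le2e^{-240000d}$. By (11), the probability that $\mathcal E_{l,j}$ holds and (14) fails is at most $e^{-d}$.

*Step 2: the new output.* If $V_{l-1}^j=V_{l-1}^{j-1}$, then $V_l^j\subseteq E$ by (9), and (13) gives (12).

Otherwise, choose $v\in V_{l-1}^j$ such that $C_{f'}v$ is a unit vector orthogonal to $C_{f'}V_{l-1}^{j-1}$. Then
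$$y:=K_{l-1}v=\xi u+C_ug,\qquad\xi=12\sqrt m\,f'^Tv,\qquad g=G_{l-1}C_{f'}v.$$
Condition on all $u_i$, on the earlier record and on the $j$th input to $K_{l-1}$. This reveals $G_{l-1}$ only on $C_{f'}V_{l-1}^{j-1}$, so $g$ is still standard Gaussian.

Since $\|v\|^2-\rho(f'^Tv)^2=1$ and $(f'^Tv)^2\le\beta_{l-1}^j\|v\|^2$, we have
$$\xi^2\le144m\zeta. \tag{15}$$
By (9), $V_l^j\subseteq E+\mathbb RMy$, and $My\perp E$. If $\operatorname{rank}M<d$, then $My$ lies in the range of $\Pi$, and (13) gives $\beta_l^j\le12d/m$. So assume $\operatorname{rank}M\ge d$.

Let $\bar M$ be obtained from $M$ by replacing its first $d$ singular values by $1$. The vector $\bar My$ has conditional covariance $\bar MC_u^2\bar M^T\preceq I$, with trace at least $\phi-1$. Lemma 4 and the Gaussian tail bound give
$$\|My\|^2\ge\|\bar My\|^2\ge\frac\phi4,\qquad(h^TC_ug)^2\le d\|h\|^2, \tag{16}$$
except with probability $4e^{-d/5}$.

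*Step 3: the estimate.* We have
$$|f^TMy|\le\|\Pi f\|\|My\|+|\xi||h^Tu|+|h^TC_ug|.$$
When (13)–(16) hold, $\|h\|^2/\|My\|^2\le12/m$, and hence
$$\beta_l^j\le\|P_Ef\|^2+\frac{(f^TMy)^2}{\|My\|^2}\le\frac{6d}m+3\left(\frac{6d}m+\frac\zeta{12B}+\frac{12d}m\right)=\frac{\alpha^2}2+\frac\zeta{4B}.$$
The exceptional probabilities sum to at most $8n^{-6}$. □

**Corollary 1** *If $8k+1\le L$, then $\Pr(\beta_L^k>\alpha^2)\le8n^{-4}$.*

*Proof* Outside an event of probability $8n^{-4}$, the alternative in Lemma 8 holds for all $l$ and $j$. We show by induction on $j$ that $\beta_l^j\le\alpha^2$ for all $l\ge8j+1$. The case $j=0$ is trivial.

Put $l_0=8(j-1)+1$. By the induction hypothesis, $\mathcal E_{l,j}$ holds for every $l>l_0$, and so does (12). Since $\zeta\le B$, all these $l$ satisfy $\beta_l^j\le1/2$. For $l\ge l_0+2$, inequality (12) then gives
$$\beta_l^j\le\frac{\alpha^2}2+\frac{\beta_{l-1}^j}{2B}.$$
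It follows that $\beta_{l_0+i}^j\le\frac23\alpha^2+\frac12(2B)^{1-i}$. By (6) and $B\ge16$, this is at most $\alpha^2$ for $i\ge8$. □

## 6 Analysis of deterministic methods

Against a deterministic method, the chain can be built while the method runs. Two coordinates per link then suffice, and the handicap reduces the loss along the chain.

Suppose the method makes $k$ calls, where $k+1\le n/32$. Put
$$\omega=1+4\kappa,\qquad\eta=\frac{32(k+1)}n,\qquad\vartheta=\left(1+\frac\eta\omega\right)^{-1/2}.$$

### 6.1 Selecting the coordinates

We maintain an $n\times(k+1)$ matrix whose nonzero columns are orthonormal. Initially its only nonzero column is $e/\sqrt n$, and only coordinate $1$ is *used*. Later, zero columns may be replaced by unit vectors that are orthogonal to the other columns and vanish on all coordinates used so far. Let $W$ denote the current column space.

**Lemma 9** *However these columns are supplied, we can select $2k+1$ further coordinates, one at a time, so that at the end*
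$$\|y_U\|^2\le\eta\|y_F\|^2\qquad\text{for all }y\in W. \tag{17}$$
*Here $U$ is the final set of used coordinates and $F$ is its complement.*

*Proof* Let $r_i^T$ be row $i$, and put $A=\sum_{i\text{ used}}r_ir_i^T$. A used row never changes. Define $\Phi_t(A)=\operatorname{tr}(tI-A)^{-1}$. We maintain $A\prec tI$ and $\Phi_t(A)\le n/4$. These hold initially with $t=8(k+1)/n$.

Put $t'=t+4/n$. By [4, Lemma 3.3], if
$$\frac{r_i^T(t'I-A)^{-2}r_i}{\Phi_t(A)-\Phi_{t'}(A)}+r_i^T(t'I-A)^{-1}r_i\le1,$$
then $A+r_ir_i^T\prec t'I$ and $\Phi_{t'}(A+r_ir_i^T)\le\Phi_t(A)$.

Since $\sum_ir_ir_i^T\preceq I$, the left sides sum to at most $1/(t'-t)+\Phi_t(A)\le n/2$. At least $n/2$ coordinates are unused, so one of them qualifies.

At the end, $t\le\eta/2\le1/2$. Thus $\|y_U\|^2\le\frac\eta2\|y\|^2$ on $W$, which implies (17). □

### 6.2 Answering the calls

Let $U_0=\{1\}$, let $u_0$ be the first coordinate vector, and set $b=u_0/2$. At call $j$, with data $(c,\Lambda)$ as in (5), proceed as follows.

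1. Fit $c$ on the unused coordinates by a vector of $W$ in the least-squares sense. Extend the residual by zero. If it is nonzero, normalize it and add it as a new column. Now some $y^j\in W$ agrees with $c$ on all unused coordinates.
2. Select a pair $U_j$ of coordinates by Lemma 9. Choose a unit vector $u_j$ supported on $U_j$ with $|u_j|^T\Lambda u_j=0$. It exists because this expression is continuous and odd on the circle.
3. Solve by forward substitution
$$z^j=c+\Lambda h^j,\qquad h^j=\vartheta\sum_{l=0}^{j-1}u_{l+1}|u_l|^T(z^j-y^j),$$
and report $h^j$ as the value of $Hz^j$.

After the last call, select one more coordinate, forming $U_{k+1}$. Let $u_{k+1}$ be its coordinate vector with either sign. For $z\in\mathbb R^n$, let $Yz\in W$ be the least-squares fit of $z$ on $F$, which is unique by (17). Define
$$H=\vartheta\sum_{l=0}^ku_{l+1}|u_l|^T(I-Y).$$

**Lemma 10** *Both signs give problems in $\mathcal C_n(\kappa)$ that are consistent with all answers. If these problems have a common $\varepsilon$-solution, then $\vartheta^{k+1}\le8(k+2)\sqrt\varepsilon$.*

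*Proof* The vector $z^j-y^j$ vanishes on the coordinates still unused after call $j$. On $U_j$ it is a multiple of $\Lambda u_j$. Hence $Yz^j=y^j$, and $|u_l|^T(z^j-y^j)=0$ for $l\ge j$. This gives $Hz^j=h^j$ for both signs.

The matrix $H$ is strictly block lower triangular in the order $F,U_0,\dots,U_{k+1}$. Also $He=0$, since $Ye=e$. By (17), $\|(Yz)_U\|\le\sqrt\eta\|z_F\|$. Cauchy–Schwarz now gives
$$\|Hz\|^2\le\vartheta^2\left(\|z_U\|+\sqrt\eta\|z_F\|\right)^2\le\|z_U\|^2+\omega\|z_F\|^2.$$
The vector $Hz$ is supported on $U$, and $q^*=\frac12\sum_{l=0}^{k+1}\vartheta^lu_l$. Lemma 1(ii) therefore applies with weight $1$ on $U$ and weight $\omega$ on $F$.

For an $\varepsilon$-solution, (4) gives $\|p_F\|\le2\sqrt\varepsilon$ and $\|(q-q^*)_{U_0}\|\le\varepsilon$. Since $\eta\le1$, it also gives
$$\|(q-q^*)_{U_{l+1}}\|\le\|(q-q^*)_{U_l}\|+4\sqrt\varepsilon.$$
So the error on $U_{k+1}$ is at most $4(k+2)\sqrt\varepsilon$. The two vectors $q^*$ differ there by $\vartheta^{k+1}$. □

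## 7 Complexity analysis

**Theorem 1** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\varepsilon\le1/n$ and $N=\sqrt{n/\log n}$. For every randomized Newton-system method that makes at most*
$$c_0\min\left\{N,\sqrt{N\log(1/\varepsilon)}\right\}$$
*calls, there is a problem in $\mathcal C_n(0)$ on which it returns an $\varepsilon$-solution with probability at most $1/n$.*

*Proof* Put $\ell=\log(1/\varepsilon)\ge\log n$, and choose
$$L=\left\lfloor10^{-8}\min\{N,\sqrt{N\ell}\}\right\rfloor,\qquad B=16+\lfloor32L/\ell\rfloor.$$
For large $n$ we have $16\le B\le L$. Also $LB\le48\cdot10^{-8}N$, so
$$(L+1)m\le2.02\cdot10^{12}(LB)^2\log n\le n.$$
Thus the construction of Sect. 3 applies. Furthermore, $4L/B\le\ell/8$, and for large $n$,
$$\log(16L)\le\tfrac14\log n+\tfrac12\log\ell\le\tfrac38\ell.$$
Hence $16L\sqrt\varepsilon\le e^{-4L/B}$, as Lemma 3 requires.

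Take $c_0=10^{-9}$. For large $n$, the method makes at most $L/8-2$ calls. Fix its seed, and append one call that evaluates $Qx+Rs$ at its output. Adding dummy calls if necessary, we obtain a method with $k=\lfloor(L-1)/8\rfloor$ calls, for which $Jp_L\in V_L^k$.

If $\mathcal G$ holds and the output is an $\varepsilon$-solution, Lemma 3 gives $\beta_L^k>1/4>\alpha^2$. By Corollary 1, the probability of success conditional on $\mathcal G$ is therefore at most $16n^{-4}\le1/n$.

This bound holds for every seed, so it also holds after averaging over the seed. Hence some fixed problem satisfying $\mathcal G$ has success probability at most $1/n$. By Lemma 2, that problem belongs to $\mathcal C_n(0)$. □

Up to a factor $O(\sqrt{\log n})$, the bound in Theorem 1 is the square root of (3). It applies to every $\kappa\ge0$, because $\mathcal C_n(0)\subseteq\mathcal C_n(\kappa)$.

**Theorem 2** *Let $\kappa\ge0$ and $0<\varepsilon\le n^{-3}$. If a deterministic Newton-system method finds an $\varepsilon$-solution of every problem in $\mathcal C_n(\kappa)$ with at most $k$ calls, then*
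$$k+1\ge\min\left\{\frac n{32},\ \frac1{10}\sqrt{(1+4\kappa)\,n\log\frac1\varepsilon}\right\}.$$

*Proof* Suppose $k+1\le n/32$. The method returns the same pair on both problems of Lemma 10. Therefore
$$\exp\left(-\frac{16(k+1)^2}{\omega n}\right)\le\vartheta^{k+1}\le8(k+2)\sqrt\varepsilon\le n\sqrt\varepsilon\le\varepsilon^{1/6}.$$
Taking logarithms proves the theorem. □

**Corollary 2** *Consider Newton-system methods.*

(i) *Suppose a large-update method, randomized or not, finds an $\varepsilon$-solution of each problem in $\mathcal C_n(0)$ with probability at least $1/2$, using $O(\log(n/\varepsilon))$ barrier updates. Then its worst-case number of calls per update is $\Omega(n^{1/4}/\log^{3/4}n)$.*

(ii) *No deterministic method has a bound $(1+\kappa)^\delta\sqrt n\log^{O(1)}(n/\varepsilon)$ with $\delta<1/2$ that is valid on all the classes $\mathcal C_n(\kappa)$.*

*Proof* For (i), take $\varepsilon=1/n$ in Theorem 1. For (ii), take $\kappa=n$ and $\varepsilon=n^{-3}$ in Theorem 2. □

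## 8 Concluding remarks and further research

For Newton-system methods, polynomial dependence on the dimension is unavoidable even on monotone problems. It cannot be removed by changing the kernel function, step size, neighborhood or barrier update, or by randomization. This sets a limit on the large-update infeasible methods proposed for study in [3].

These are worst-case bounds on information, not on arithmetic cost. Our problems are triangular, so they are easy once their matrices are known. The proofs do not cover methods that use transposed systems or read a factorization, and the hard problems are not linear programs.

Three questions remain open here. The randomized exponent of $n$ lies between $1/4$ and $1/2$. Both lower bounds contain $\sqrt{\log(1/\varepsilon)}$, whereas (3) contains a full logarithm. Finally, we have not shown that randomized methods must pay a power of the handicap.

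## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
2. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186
3. Asadi, S., Zangiabadi, M., Mansouri, H.: An infeasible interior-point algorithm with full-Newton steps for $P_*(\kappa)$ horizontal linear complementarity problems based on a kernel function. J. Appl. Math. Comput. **50** (2016)
4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
6. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. arXiv:1911.02212
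7. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: Proc. FOCS (2023)
8. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
9. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, Amsterdam (2001)
10. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842
11. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
12. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
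14. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
15. Lee, Y.T., Sidford, A.: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033
16. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815
17. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
18. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Optimization Online (2014)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
20. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**(1), 129–171 (2002)
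21. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
22. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proc. STOC (2018)
23. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
24. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
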